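# PROJECTING A MATRIX ON THE INTERSECTION OF A HYPERPLANE AND $S^n_+$ TO ACCURACY $\varepsilon$ WITH $O(\log n+\log\log(1/\varepsilon))$ EXPECTED EIGENVALUE COMPUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study the projection of a symmetric matrix of order $n$ on the intersection, assumed nonempty, of a hyperplane and the positive semidefinite cone. For diagonal data the problem is solved by a search among $n$ real breakpoints. We show that in general their role is played by at most $n(n+1)$ complex numbers. In exact real arithmetic with an eigenvalue routine, a randomized algorithm finds a feasible matrix within relative distance $\varepsilon$ of the projection, using an expected number $O(\log n+\log\log(1/\varepsilon))$ of eigenvalue computations. The bound involves no condition number and requires neither strict feasibility nor nondegeneracy.*

Keywords: Projection of a matrix, semidefinite least squares, breakpoint search, matrix pencils.

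**Résumé.** – *Nous étudions la projection d'une matrice symétrique d'ordre $n$ sur l'intersection, supposée non vide, d'un hyperplan et du cône semi-défini positif. En arithmétique réelle exacte, un algorithme probabiliste atteint la précision relative $\varepsilon$ avec en moyenne $O(\log n+\log\log(1/\varepsilon))$ calculs de valeurs propres, quel que soit le conditionnement des données.*

Mots clés : Projection d'une matrice, moindres carrés semi-définis, points de rupture, faisceaux de matrices.

## 1. INTRODUCTION

Let $C$ and $A\ne0$ be real symmetric matrices of order $n\ge2$, let $b\in R$, and let $S^n_+$ be the cone of positive semidefinite matrices. We look for the projection $X^*$ of $C$ on
$$K=\{X\in S^n_+\mid\langle A,X\rangle=b\},$$
where $\langle A,X\rangle=\operatorname{tr}AX$ and $\|\cdot\|$ is the Frobenius norm. Our only assumption is $K\ne\emptyset$. For $0<\varepsilon\le1/4$, an *$\varepsilon$-projection* is a matrix $X\in K$ with $\|X-X^*\|\le\varepsilon\max\{\|C\|,\|X^*\|\}$.

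When $C$ and $A$ are diagonal, this is the problem of Maculan, Minoux and Plateau [9] (*see* also [4]). The multiplier of the hyperplane solves a monotone equation $\varphi(\alpha)=b$, and $\varphi$ is linear between the breakpoints $C_{jj}/A_{jj}$. Hence $O(\log n)$ evaluations of $\varphi$ suffice, whatever the signs and sizes of the data. The case $A=I$ reduces to the diagonal one by a single eigendecomposition [6]. But the passage from the simplex to an arbitrary hyperplane, which is the subject of [9], makes the matrices noncommuting. What are the breakpoints then, and can they still be searched quickly?

The equation $\varphi(\alpha)=b$ extends to matrices [3, 10], each evaluation costing an eigendecomposition. To our knowledge the best global bound on the number of evaluations is that of bisection, $O(\log(D/\varepsilon))$, where $D$ depends on the data through the range of the multiplier; *see* [14] for a recent account. Semismooth Newton methods converge quadratically, but this is a local result which requires nondegeneracy [7, 11]. Global bounds in $\log\log(1/\varepsilon)$ were obtained by Renegar for polynomials [12] and by Ye for a class of smooth functions [15]. Renegar's bound for general algebraic problems [13] covers our problem, with a factor at least exponential in $n$.

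We compute with exact real numbers. Arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random numbers have unit cost. A routine returns the eigenvalues of a complex matrix of order at most $2n$, with an orthonormal eigenbasis when the matrix is real symmetric. A *step* is one call to this routine together with $O(n^3)$ scalar operations. Thus a projection on $S^n_+$ alone takes one step. All constants in $O(\cdot)$ are absolute.

In section 2 we define a set $Z$ of at most $n(n+1)$ complex breakpoints and prove that, for real $\alpha\notin Z$,
$$|\varphi''(\alpha)|\le 3200\,n^5\,\frac{|\varphi'(\alpha)|}{\operatorname{dist}(\alpha,Z)}.\tag{1}$$
This leads to a deterministic algorithm which finds an $\varepsilon$-projection in $O(n+\log\log(1/\varepsilon))$ steps. In section 3 we draw complex breakpoints at random without listing them, and reduce the expected number of steps to $O(\log n+\log\log(1/\varepsilon))$. Section 4 contains concluding remarks.

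Several tools are borrowed. Geometric bisection followed by Newton's method is used as in [12, 15]. Our smoothing function is that of Chen, Harker, Kanzow and Smale (*see* [5]). The counting of roots in section 3 is a real-axis variant of Jensen's formula, and the search costs telescope as in biased search trees [1].

## 2. DEFINITIONS AND RESULTS

### 2.1. Problem Formulation

Write a symmetric matrix as $H=H_+-H_-$, where $H_+$ is its projection on $S^n_+$. The maps $H\mapsto H_\pm$ are nonexpansive and positively homogeneous. The Lagrangean $\frac12\|X-C\|^2+\alpha(\langle A,X\rangle-b)$ is minimized over $S^n_+$ at $X(\alpha)$, where
$$H(\alpha)=C-\alpha A,\qquad X(\alpha)=H(\alpha)_+ .$$
The function $\varphi(\alpha)=\langle A,X(\alpha)\rangle$ is continuous, and it is nonincreasing because projections are monotone.

PROPERTY 1: *For all $X\in K$ and $\alpha\in R$,*
$$\|X-X^*\|^2\le\|X-X(\alpha)\|^2+2\langle X,H(\alpha)_-\rangle .$$
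*In particular $\varphi(\alpha)=b$ implies $X(\alpha)=X^*$.*

*Proof:* Let $H=H(\alpha)$. The left side is at most $\|X-C\|^2-\|X^*-C\|^2$. Since $\langle A,X-X^*\rangle=0$, this equals $\|X-H\|^2-\|X^*-H\|^2$. It is therefore at most $\|X-H\|^2-\|H_-\|^2$, which is the right side. □

Let $L$ be the least power of two such that
$$\delta:=2^{-L}\le\bigl(\varepsilon/(10n)\bigr)^4 .$$
The number $\delta$ is computed by repeated squaring, and $\log(nL)=O(\log n+\log\log(1/\varepsilon))$. We smooth $\varphi$ by setting
$$f(\lambda)=\tfrac12\bigl(\lambda+\sqrt{\lambda^2+\delta^2}\bigr),\qquad X_\delta(\alpha)=f(H(\alpha)),\qquad\psi(\alpha)=\langle A,X_\delta(\alpha)\rangle .$$
The matrix $X_\delta(\alpha)$ is positive definite, and inspection of each eigenvalue gives
$$\|X_\delta(\alpha)-X(\alpha)\|\le\sqrt n\,\delta/2,\qquad\langle X_\delta(\alpha),H(\alpha)_-\rangle\le n\delta^2/4.\tag{2}$$
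By (5) and (6) below, $\psi'<0$ on $R$.

If $U,V\in S^n_+$ and $\langle A,U\rangle\ge b\ge\langle A,V\rangle$, then to *interpolate* $U$ and $V$ is to take a point of $K$ on the segment joining them.

The multiplier may be arbitrarily large, and it may fail to exist. The next property removes this difficulty.

PROPERTY 2: *In $O(\log(nL))$ steps one can either find an $\varepsilon$-projection, or rescale the data so that:* (i) *$\|C\|=1$ and $\psi(\beta)=b$ for some $\beta\in[1,2]$;* (ii) *any interval of length at most $\delta$ containing $\beta$ yields an $\varepsilon$-projection in $O(1)$ steps.*

*Proof:* The projection $X_0$ of $0$ on $K$ is $bA_+/\|A_+\|^2$, $0$ or $|b|A_-/\|A_-\|^2$, according as $b>0$, $b=0$ or $b<0$. We have $\|X_0-X^*\|\le\|C\|$ and $\|X_0\|\le\|X^*\|$. So we return $X_0$ if $\|C\|\le\varepsilon\|X_0\|$.

Otherwise we scale $(C,b)$ to get $\|C\|=1$. Changing the sign of $(A,b)$ if necessary, we assume $\varphi(0)\ge b$. If $\alpha\ge0$ and $\varphi(\alpha)\ge b$, comparison of the Lagrangean at $X(\alpha)$ and at $X_0$ gives $\|X(\alpha)-C\|\le\|X_0-C\|$. Hence for such $\alpha$
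$$\|X(\alpha)\|\le2+1/\varepsilon\le2/\varepsilon.\tag{3}$$

Sort the numbers $0$, $\delta/|a_j|$ and $1/(\delta|a_j|)$, where $a_j$ runs over the nonzero eigenvalues of $A$. By binary search find the largest of them, $l$, such that $\varphi(l)\ge b$. Let $r$ be the next one, or $r=\infty$ if there is none.

*Case 1: $r>l/\delta^2$.* Each $a_j$ is then either *small* ($r|a_j|\le\delta$) or *large* ($l|a_j|\ge1/\delta$). A large negative $a_j$ would give $\|X(l)\|\ge1/\delta-1$, contrary to (3). Let $Q$ be the spectral projector of $A$ for the large eigenvalues, and let $P=I-Q$. The matrix $Y=(PCP)_+$ is the projection of $C$ on the cone $F=\{X\in S^n_+\mid X=PXP\}$.

For finite $\alpha\in[l,r]$ put $U=(C-\alpha QA)_+$. Then $\|U-X(\alpha)\|\le\sqrt n\,\delta$ and $\alpha QA\succeq Q/\delta$. From $\|U\|^2=\langle U,C\rangle-\alpha\langle QA,U\rangle$ we get $\|U\|\le1$ and $\alpha\langle QA,U\rangle\le1/4$. Therefore
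$$\|U-PUP\|^2\le2\langle Q,U^2\rangle\le2\langle Q,U\rangle\le\delta .$$
The optimality conditions of the projections $U$ and $Y$ give
$$\langle C-U,Y-U\rangle\le-\alpha\langle QA,U\rangle\le0,$$
$$\langle C-Y,U-Y\rangle\le\langle C-Y,U-PUP\rangle\le\sqrt\delta .$$
Adding them, $\|U-Y\|^2\le\sqrt\delta$. Thus $\|X(\alpha)-Y\|\le\varepsilon/2$.

If $r<\infty$, then $X^*$ is one of these $X(\alpha)$, and we interpolate $X(l)$ and $X(r)$. If $r=\infty$, then $A=QA\succeq0$ and $b\ge0=\langle A,Y\rangle$, and we interpolate $X(l)$ and $Y$. Indeed, for $b=0$ we have $K=F$ and $X^*=Y$, while for $b>0$ the bound $\varphi(\alpha)\le1/(4\alpha)$ shows that $X^*=X(\alpha)$ for some $\alpha\ge l$. In each case both $X^*$ and the output are within $\varepsilon/2$ of $Y$.

*Case 2: $r\le l/\delta^2$.* After $O(\log L)$ bisections at the geometric mean, $r\le2l$. Multiplying $(A,b)$ by $l$, we may assume $l=1$ and $r\le2$. Since $H(t)-(t/s)H(s)=(1-t/s)C$, we have
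$$\|H(t)_\pm-(t/s)H(s)_\pm\|\le|t-s|\qquad(s,t\in[1,2]).\tag{4}$$
With (2) and (3), this gives $\|X(s)\|\le5/\varepsilon$ and $\|X_\delta(s)\|\le6/\varepsilon$ on $[1,2]$.

Let $s,t\in[1,2]$ with $|s-t|\le\delta$, and let $X\in K$ be a convex combination of $X(s)$, $X_\delta(s)$ and $X_\delta(t)$. By (2) and (4),
$$\|X-X(s)\|\le7n\delta/\varepsilon,\qquad\langle X,H(s)_-\rangle\le7\delta/\varepsilon .$$
So $\|X-X^*\|\le\varepsilon$ by property 1.

If $\psi(l)\le b$ we therefore interpolate $X(l)$ and $X_\delta(l)$. If $\psi(r)\ge b$ we interpolate $X_\delta(r)$ and $X(r)$. Otherwise (i) holds. For (ii), intersect the given interval with $[1,2]$ and interpolate the values of $X_\delta$ at its ends. □

It remains to locate $\beta$ within $\delta$. We keep a *bracket*, that is, an interval containing $\beta$, initially $[1,2]$. To *test* $\alpha$ is to compare $\psi(\alpha)$ with $b$ and shrink the bracket accordingly. A test takes one step.

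### 2.2. Properties of $\varphi$ and $\psi$

The obvious candidates for breakpoints are the roots of $\det H(z)$. They are not sufficient. Take
$$C=\begin{pmatrix}0&s\\s&0\end{pmatrix},\qquad A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad s>0 .$$
Then $\det H(z)=-s^2$ has no root, real or complex. Yet $\varphi(\alpha)$ tends to $\max\{-\alpha,0\}$ as $s\to0$, so it bends sharply at $0$. The bend is detected by $\operatorname{tr}H(z)^2=z^2+2s^2$.

For each integer $v\ge0$, called a *level*, put
$$y_v=2^v\delta,\qquad p_v(z)=\det\bigl(H(z)^2+y_v^2I\bigr).$$
This polynomial is nonconstant, positive on $R$, and of degree at most $2n$. Let $\Gamma_v$ be the multiset of its roots. They are the reciprocals of the nonzero eigenvalues of $(C+\mathrm iy_vI)^{-1}A$, together with their conjugates. So one $\Gamma_v$ is computed in one step. For real $\alpha$ let
$$\rho(\alpha)=\inf_{v\ge0}\operatorname{dist}(\alpha,\Gamma_v).$$
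This is at least $\delta/\|A\|$, since $(H(\alpha)\pm\mathrm iy_vI)^{-1}$ has spectral norm at most $1/\delta$.

The following inequality is the basis of both algorithms. Its point is that $\psi''$ is bounded relative to $\psi'$, however small $\psi'$ may be.

PROPERTY 3: *For all data, all $\delta>0$ and all real $\alpha$,*
$$|\psi''(\alpha)|\le800\,n^4\,|\psi'(\alpha)|/\rho(\alpha).$$

*Proof:* Choose an orthonormal basis in which $H(\alpha)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $\sigma_i=(\lambda_i^2+\delta^2)^{1/2}$ and $f_i=f(\lambda_i)$. Let $d_{ij}$ and $d_{ijk}$ be the first and second divided differences of $f$ at the eigenvalues. The Daleckii–Krein formulas [2, section V.3] give
$$N:=-\psi'(\alpha)=\sum_{i,j}A_{ij}^2d_{ij},\qquad\psi''(\alpha)=2\sum_{i,j,k}A_{ij}A_{jk}A_{ki}d_{ijk}.\tag{5}$$
From $\sigma_i^2-\sigma_j^2=\lambda_i^2-\lambda_j^2$ and $\lambda_i=f_i-\delta^2/(4f_i)$ we obtain
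$$d_{ij}=\frac{f_i+f_j}{\sigma_i+\sigma_j}=\Bigl(1+\frac{\delta^2}{4f_if_j}\Bigr)^{-1}\in(0,1).\tag{6}$$
Taking one more difference,
$$0<d_{ijk}=\frac{\delta^2d_{ij}d_{ik}d_{jk}}{4f_if_jf_k}=\frac{d_{ij}d_{ik}(1-d_{jk})}{f_i}\le\frac{d_{ij}d_{ik}}{f_i}.\tag{7}$$
These identities extend to equal eigenvalues by continuity, and (7) holds for every ordering of $i,j,k$.

Put $\kappa=4n/\rho(\alpha)$. It suffices to show that each term $M=|A_{ij}A_{jk}A_{ki}|d_{ijk}$ is at most $100\kappa N$. By symmetry assume $\sigma_i\le\sigma_j\le\sigma_k$. Choose a level with $y=y_v\in[\sigma_j,2\sigma_j]$.

*The resolvent.* Let $B(t)=(H(\alpha+t)+\mathrm iyI)^{-1}$. Each entry of $B(t)$ is a rational function, bounded by $1/y$ on $R$. Its poles, with multiplicity, are among the roots $\zeta$ of $\det(H(\alpha+t)+\mathrm iyI)$. There are at most $n$ such roots, and $|\zeta|\ge\rho(\alpha)$.

Multiply the entry by $\prod_{\operatorname{Im}\zeta>0}(t-\zeta)/(t-\bar\zeta)$, which has modulus one on $R$. The product has no pole in the closed upper half-plane or at infinity. By the maximum principle it is bounded there by $1/y$. The lower half-plane is treated in the same way. So for complex $|t|\le1/\kappa$ the entry has modulus at most
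$$\frac1y\Bigl(\frac{4n+1}{4n-1}\Bigr)^n\le\frac2y .$$
With $B=B(0)$ we have $B(t)=B+tBAB+t^2BABAB+\cdots$. Cauchy's inequalities bound the entries of $BAB$ by $2\kappa/y$, and those of $BABAB$ by $2\kappa^2/y$.

*The entries of $A$.* Let $m\in\{i,j\}$, so that $|\lambda_m+\mathrm iy|^2\le2y^2$. The $(i,j)$ entry of $BAB$ and the $(m,m)$ entry of $BABAB$ give
$$|A_{ij}|\le4\kappa y\le8\kappa\sigma_j,\qquad\Bigl|\sum_q\frac{A_{mq}^2\lambda_q}{\lambda_q^2+y^2}\Bigr|\le\Bigl|\sum_q\frac{A_{mq}^2}{\lambda_q+\mathrm iy}\Bigr|\le4\kappa^2y.\tag{8}$$
Positive and negative eigenvalues may cancel in these sums, but the contribution of the positive ones is controlled by $N$. Indeed $\lambda_q^2+y^2\ge\max\{\sigma_q,y\}^2\ge y(\sigma_q+\sigma_m)/2$, so by (6)
$$\sum_q\frac{2f_qA_{mq}^2}{\lambda_q^2+y^2}\le\frac4y\sum_qA_{mq}^2d_{mq}\le\frac{4N}y .$$
Since $\sigma_q=2f_q-\lambda_q$, it follows that
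$$\sum_q\frac{A_{mq}^2\sigma_q}{\lambda_q^2+y^2}\le4\kappa^2y+\frac{4N}y .$$
We keep the term $q=k$ and use $\lambda_k^2+y^2\le5\sigma_k^2$. This gives $A_{mk}^2/(\sigma_j\sigma_k)\le40\kappa^2+20N/\sigma_j^2$, and so
$$\frac{|A_{mk}|}{\sqrt{\sigma_j\sigma_k}}\le7\kappa+\frac{5\sqrt N}{\sigma_j}\qquad(m\in\{i,j\}).\tag{9}$$

*The term $M$.* By (5), $|A_{qq'}|\sqrt{d_{qq'}}\le\sqrt N$ for all $q,q'$. Suppose first that $f_k$ is the largest of $f_i,f_j,f_k$. Then $d_{ik},d_{jk}\le2f_k/\sigma_k$, and (7) and (8) give
$$M\le|A_{ij}|\,N\sqrt{d_{ik}d_{jk}}/f_k\le16\kappa N .$$
Otherwise write $(i,j)$ as $(m,m')$ or $(m',m)$, with $f_m$ the largest. Then $d_{ij}\le2f_m/\sigma_j$ and $d_{mk}\le2f_m/\sigma_k$. By (7), (8) and (9),
$$M\le|A_{ij}|\sqrt{d_{ij}}\;\sqrt N\;\frac{2|A_{m'k}|}{\sqrt{\sigma_j\sigma_k}}\le2\sqrt N\min\{\sqrt N,8\kappa\sigma_j\}\Bigl(7\kappa+\frac{5\sqrt N}{\sigma_j}\Bigr)\le94\kappa N.\quad\square$$

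All levels are controlled by one finite set. Expand
$$\det\bigl(H(z)^2+y^2I\bigr)=\sum_{k=0}^ne_k(z)\,y^{2(n-k)} .$$
The polynomial $e_k$ has degree at most $2k$. It is nonnegative on $R$, being the $k$-th elementary symmetric function of the squared eigenvalues of $H$. We define the set $Z$ of *breakpoints* as the set of complex roots of those $e_k$ which are not identically zero.

Thus $|Z|\le n(n+1)$, and $Z$ depends on $C$ and $A$ only. Its real points are those where the rank of $H$ drops. For diagonal data these are exactly the breakpoints of [9].

PROPERTY 4: *For real $\alpha\notin Z$ we have $\rho(\alpha)\ge\operatorname{dist}(\alpha,Z)/(4n)$. Moreover $\varphi$ is analytic at $\alpha$ and satisfies* (1).

*Proof:* Let $t$ be complex with $|t|\le\operatorname{dist}(\alpha,Z)/(4n)$. If $e_k\not\equiv0$, then $e_k(\alpha)>0$ and $e_k(\alpha+t)=e_k(\alpha)\prod(1+t/(\alpha-z))$, the product being over its roots. The argument of this number is at most $2n\arcsin(1/(4n))<\pi/2$ in absolute value. As $e_0=1$, every $p_v(\alpha+t)$ has positive real part. This proves the first claim.

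By Rellich's theorem [8, section II.6], the eigenvalues of $H$ can be labelled as analytic functions $\lambda_i$ on $R$. Then $\psi=-\sum\lambda_i'f(\lambda_i)$ and $\varphi=-\sum\lambda_i'\max\{\lambda_i,0\}$. Since $\alpha\notin Z$, each $\lambda_i$ is either identically zero or nonzero at $\alpha$. So $\varphi$ is analytic at $\alpha$, and its derivatives there are the limits of those of $\psi$ as $\delta\to0$. Now (1) follows from property 3. □

The final linear interpolation of [9] is replaced by the following procedure. It is called with a bracket of length at most $w\le1$.

PROCEDURE NEWTON$(w)$

> bisect the bracket until its length is at most $\bar w=w/(4\cdot10^4n^5)$;
>
> starting from a point $\alpha$ of the bracket, repeat $\log_2L$ times $\alpha:=\alpha-(\psi(\alpha)-b)/\psi'(\alpha)$;
>
> *if* $\psi(\alpha-\delta/2)\ge b\ge\psi(\alpha+\delta/2)$ *then* stop.

Here and below, "stop" means that the whole computation ends, and property 2 (ii) supplies the output.

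PROPERTY 5: *NEWTON$(w)$ takes $O(\log(nL))$ steps. It stops the computation whenever $\rho(\beta)\ge w/(4n)$.*

*Proof:* By (5), $\psi'$ is evaluated in one step, which gives the cost. Suppose $\rho(\beta)\ge w/(4n)=10^4n^4\bar w$. Since $\rho$ is 1-Lipschitz, property 3 gives $|(\log|\psi'|)'|\le1/(10\bar w)$ on $[\beta-\bar w,\beta+\bar w]$.

A Newton iteration multiplies $\alpha-\beta$ by $1-\psi'(\xi)/\psi'(\alpha)$, for some $\xi$ between $\alpha$ and $\beta$. So an error $x\le\bar w$ becomes at most $x(e^{x/(10\bar w)}-1)\le x^2/(2\bar w)$. The final error is at most $2\bar w\,2^{-L}\le\delta/2$. □

### 2.3. A Deterministic $O(n+\log\log(1/\varepsilon))$ Algorithm

ALGORITHM MAPROJECT

> apply property 2;
>
> compute $Z$ and sort the real parts of its elements;
>
> by binary search obtain a bracket $[l,r]$ with none of them in its interior;
>
> test the midpoint, and let $c$ be the one of $l,r$ nearer to $\beta$;
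>
> test $c\pm\delta/2$; *if* $|\beta-c|\le\delta/2$ *then* stop;
>
> $s:=\delta/2$; $t:=(r-l)/2$; {$s\le|\beta-c|\le t$}
>
> *while* $t>2s$ *do* compare $|\beta-c|$ with $\sqrt{st}$ by one test, and update $s$ or $t$ *endwhile*;
>
> NEWTON$(s)$.

THEOREM 1: *If $K\neq\emptyset$, MAPROJECT finds an $\varepsilon$-projection in $O(n+\log\log(1/\varepsilon))$ steps. Once $Z$ is known for the pair $(C,A)$, every feasible $b$ and every $\varepsilon$ are handled in $O(\log n+\log\log(1/\varepsilon))$ steps.*

*Proof:* The eigenvalues of $H$ at $2n+1$ real points give the polynomials $e_k$ by interpolation. Their roots are the eigenvalues of at most $n$ companion matrices. So $Z$ costs $O(n)$ steps. The rescalings of property 2 only multiply $Z$ by a known real number.

Each turn of the loop halves $\log(t/s)$, so the rest of the algorithm costs $O(\log(nL))$ steps. After the loop, the bracket has length at most $t-s\le s\le|\beta-c|\le\operatorname{dist}(\beta,Z)$. Properties 4 and 5 complete the proof. □

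## 3. THE RANDOMIZED ALGORITHM LOGPROJECT

We now remove the term $n$. If $\log L>n$, theorem 1 already gives $O(\log L)$ steps and we use MAPROJECT. We therefore assume $\log L\le n$, and that property 2 has been applied.

Let $\Gamma$ be the multiset union of $\Gamma_0,\dots,\Gamma_L$. It has at most $2n(L+1)$ elements, which we call *roots*. The higher levels are harmless:
$$\rho(\beta)\ge\min\{1/2,\operatorname{dist}(\beta,\Gamma)\}.\tag{10}$$
Indeed, let $y\ge2$ and $|z-\beta|\le1/2$, so that $|\arg z|\le\pi/6$. The eigenvalues of the normal matrix $\pm\mathrm iyI-zA$ have modulus at least $y\cos(\pi/6)>\|C\|$. Hence $H(z)\pm\mathrm iyI$ is invertible.

### 3.1. Drawing a Random Root

Listing $\Gamma$ would take $L+1$ steps. However, one spectrum of $H$ determines the values of all the $p_v$ at one point. We show that four spectra suffice to choose a level roughly in proportion to its number of roots in a given annulus.

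Fix $h=12800$. Let $c$ be real, and let $J=[u,u']$ have length at least $2h+2$, with $u=-\infty$ allowed. Put
$$t_z=\log|z-c|,\qquad\Psi(c,J)=\sum_{z\in\Gamma}e^{-\operatorname{dist}(t_z,J)} .$$
A root is *central* if $u+h+1\le t_z\le u'-h-1$.

PROPERTY 6: *There is a randomized procedure SAMPLE$(c,J)$ which takes $O(1)$ steps and returns a central root or nothing. If $G$ is any fixed submultiset of the central roots with $|G|\ge\Psi(c,J)/8$, the output belongs to $G$ with probability at least $1/130$.*

*Proof:* Write $\Psi=\Psi(c,J)$. Draw $\xi$ uniformly in $[0,1]$. For a function $F$ of a real variable put
$$DF=\frac1h\bigl[F(u'-1+\xi)-F(u'-1-h+\xi)-F(u+h+\xi)+F(u+\xi)\bigr],$$
omitting the last two terms if $u=-\infty$. Let $\tau(t)$ be the value of $D$ on $x\mapsto\max\{x,t\}$. Then $0\le\tau\le1$, $\tau$ vanishes outside $J$, and $\tau(t_z)=1$ for central roots. Hence the numbers $\tau_v=\sum_{z\in\Gamma_v}\tau(t_z)$ have sum at most $\Psi$.

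*Estimating $\tau_v$.* Let $g_v$ be the value of $D$ on $x\mapsto\log p_v(c+e^x)$. By the triangle inequality,
$$\bigl|\log|c+e^x-z|-\max\{x,t_z\}\bigr|\le-\log\bigl(1-e^{-|x-t_z|}\bigr).$$
For $x=x_0+\xi$, the right side has expectation at most $25e^{-|x_0-t_z|}$. When $|x_0-t_z|\le2$, this holds because its integral over $R$ is $\pi^2/3$. Otherwise it follows from $-\log(1-q)\le2q$ for $0\le q\le1/e$.

The points $x_0$ used in $D$ belong to $J$, and $D$ vanishes on constants. Factoring $p_v$, we see that
$$\mathcal E=\sum_{v=0}^L|g_v-\tau_v|$$
has expectation at most $100\Psi/h$. Thus $\mathcal E\le\Psi/64$ with probability at least $1/2$.

*The procedure.* Compute the spectra of $H$ at the two or four points $c+e^x$. Then $hg_v$ is a signed sum of at most $4n$ terms $\log(\lambda^2+y_v^2)$. Only $O(n\log n)$ levels have $y_v$ within a factor $n$ of some $|\lambda|$. For these put $\tilde g_v=g_v$. For the others define $\tilde g_v$ by replacing each term with $2\log\max\{|\lambda|,y_v\}$, at an error of at most $1/n^2$ per term. In all cases $|\tilde g_v-g_v|\le1/4$.

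Let $W_v=\tilde g_v$ if $\tilde g_v\ge1/2$, and $W_v=0$ otherwise. Choose a level with probability proportional to $W_v$, compute $\Gamma_v$, and return one of its central roots uniformly at random. If either choice is impossible, return nothing.

The levels of the second kind form $O(n)$ ranges of consecutive integers, on each of which $\tilde g_v$ is affine in $v$. Binary searches and sums of arithmetic progressions therefore select $v$ in $O(n^2\log n+n\log L)=O(n^3)$ operations.

*The probability.* Fix $\xi$ with $\mathcal E\le\Psi/64$. If $W_v>0$ then $W_v\le2g_v$, so $\sum W_v\le2(\Psi+\mathcal E)$.

Let $G_v\le\tau_v$ be the number of elements of $G$ at level $v$. Call $v$ *good* if $G_v\ge1$ and $|g_v-\tau_v|\le G_v/4$. The good levels contain at least $|G|-4\mathcal E$ elements of $G$. At a good level $\tilde g_v\ge\tau_v/2\ge1/2$, so $W_v\ge\tau_v/2$. Moreover a random central root of that level lies in $G$ with probability at least $G_v/\tau_v$. The output is therefore in $G$ with conditional probability at least
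$$\frac{|G|-4\mathcal E}{4(\Psi+\mathcal E)}\ge\frac1{65}.\quad\square$$

### 3.2. The Algorithm

Each round draws a root near $\beta$ and makes the bracket shorter than the distance from $\beta$ to that root. Geometric bisection would find this distance at a cost of $\log L$ tests per round. We guide the search by further random roots, so that a long search is paid for by the elimination of many roots.

ALGORITHM LOGPROJECT

> apply property 2; $w:=1$; {the bracket has length at most $w$}
>
> *repeat* {one round}
>
> 1. $w':=we^{-h-2}$; bisect until the bracket $[l,r]$ has length at most $w'$;
> 2. $z_0:=$ SAMPLE$(l,[-\infty,\log w])$; let $c$ be the point of $[l,r]$ nearest to $z_0$ ($c:=l$ if nothing is returned);
> 3. test $c\pm\delta/2$; *if* $|\beta-c|\le\delta/2$ *then* stop;
> 4. $J=[u,u']:=[\log(\delta/2),\log w']$; {$\log|\beta-c|\in J$, and the sign of $\beta-c$ is known}
> 5. *while* $u'-u>2h+6$ *do*
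>    - $z:=$ SAMPLE$(c,J)$;
>    - cut $J$ at its midpoint, at $u+h+3$, at $u'-h-3$ and, if $z$ exists, at $t_z\pm2$;
>    - with at most five tests, replace $J$ by a piece containing $\log|\beta-c|$;
>
>    *endwhile*;
> 6. $w:=2^{-T-2}e^u$, where $T$ is the number of turns of the loop; bisect until the bracket has length at most $w$;
> 7. *if* at least $\log(nL)$ steps have been made since NEWTON last returned (or since the start) *then* NEWTON$(w)$
>
> *endrepeat*

THEOREM 2: *If $K\ne\emptyset$, the output of LOGPROJECT is always an $\varepsilon$-projection. For all data, its expected number of steps is $O(\log n+\log\log(1/\varepsilon))$.*

*Proof:* The algorithm stops only with a verified interval of length $\delta$ containing $\beta$. Its output is therefore correct.

A round costs $O(T+1)$ steps, apart from line 7. The interval $J$ initially has length at most $L$ and is at least halved at each turn, so $2^T\le L$. The calls to NEWTON multiply the total cost by at most a constant.

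Define the nondecreasing function
$$\Phi(w)=\sum_{z\in\Gamma}\min\Bigl\{1,\frac w{|z-\beta|}\Bigr\}.$$
If $\Phi(w)<1$, then $\rho(\beta)\ge w/2$ by (10). Since $w$ only decreases, the next call to NEWTON then ends the computation, within $O(\log(nL))$ steps. It remains to bound the expected cost of the rounds which start with $\Phi(w)\ge1$.

Consider one such round, conditionally on the past. Let $w$ and $w^+$ be the values of $w$ before and after it. Put $\Phi=\Phi(w)$ and $\Phi^+=\Phi(w^+)$. If the round stops at line 3, set $T=0$ and $\Phi^+=0$. Otherwise
$$w^+\le2^{-T}|\beta-c|/4,\qquad|\beta-c|\le w',\qquad|\beta-c|\le|\beta-z_0|\ \text{ if $z_0$ exists}.\tag{11}$$
We also note that $|x-\beta|\le w$ implies $|z-\beta|\le2\max\{w,|z-x|\}$. Hence
$$\Psi(x,J)\le2\Phi\quad\text{whenever }|x-\beta|\le w\text{ and }J\subset[-\infty,\log w].\tag{12}$$

*(a) With probability at least $1/130$, $\Phi^+\le\frac34\Phi$.* Since $w^+\le w/4$, a root at distance at least $4w^+$ from $\beta$ has its term in $\Phi$ divided by at least $4$. It is thus enough that at most $\Phi/2$ roots be nearer than $4w^+$.

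Let $m\le\Phi$ be the number of roots within $w'$ of $\beta$. If $m\le\Phi/2$, the claim follows from (11). Otherwise let $G$ consist of the $\lceil m/2\rceil$ roots nearest to $\beta$. They are central in line 2, because $2w'\le we^{-h-1}$. By (12), $|G|\ge\Phi/4\ge\Psi/8$ for that call. So $z_0\in G$ with probability at least $1/130$. In this event fewer than $m/2$ roots are strictly nearer to $\beta$ than $z_0$, and (11) applies again.

*(b) At each turn of the loop, with conditional probability at least $1/130$, either the loop ends or $\Psi=\Psi(c,J)$ is multiplied by at most $0.9$.* No term of $\Psi$ ever increases. If the loop does not end, the new interval is longer than $2h+6$. It then lies in $[u+h+3,u'-h-3]$ and, if $z$ exists, misses $(t_z-2,t_z+2)$. In particular the term of each noncentral root is multiplied by at most $e^{-2}$.

Let $m$ now be the number of central roots, each of which contributes $1$ to $\Psi$. If $m\le\Psi/2$, the claim follows. Otherwise let $G$ consist of the central roots $z$ such that at least $m/4$ central roots $z'$ have $t_{z'}\le t_z$, and at least $m/4$ have $t_{z'}\ge t_z$. Then $|G|\ge m/2\ge\Psi/4$, and property 6 applies. If $z\in G$ and the loop continues, at least $m/4\ge\Psi/8$ terms fall from $1$ to at most $e^{-2}$. Since $(1-e^{-2})/8>0.1$, this proves (b).

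*(c) A long loop is paid for by a decrease of $\Phi$.* Suppose that the round passes line 3, and condition on $c$. Let $\Psi_k$ be the value of $\Psi$ after $k$ turns, and let $\theta=1-1/1300$. By (b), the sequence $\theta^{-k}\Psi_k$, stopped at $T$ and with its last term multiplied by $0.9$, is a supermartingale. As $T$ is bounded, (12) gives
$$E[\theta^{-T}\Psi_T]\le\Psi_0/0.9\le2\Phi/0.9 .$$

A root with $|z-\beta|<|\beta-c|/2$ has $t_z$ within $\log2$ of the final interval $J$. So there are at most $2\Psi_T$ such roots. By (11), every other root has its term in $\Phi$ multiplied by at most $2^{-T}$. Hence $\Phi^+\le2^{-T}\Phi+2\Psi_T$, and
$$E[\theta^{-T}\Phi^+/\Phi]\le6 .$$
This is trivially true when the round stops at line 3, so we can drop the conditioning on $c$.

*(d) Summation.* Let $\Delta=\min\{\log(\Phi/\Phi^+),\log L\}\ge0$. Since $\theta^{-T}\le2^T\le L$, part (c) gives $E[\theta^{-T}e^{-\Delta}]\le7$. By Jensen's inequality,
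$$E[T]\log(1/\theta)\le\log7+E[\Delta].$$
By (a), $E[\Delta]\ge\frac1{130}\log\frac43$. Therefore $E[T+1]=O(E[\Delta])$.

Over the rounds which start with $\Phi\ge1$, the sum of the $\Delta$ is at most $\log|\Gamma|+\log L$. Indeed the logarithms telescope over all these rounds but the last, and the last contributes at most $\log L$. Summing the conditional expectations, we find that these rounds have expected total cost $O(\log(nL))$. □

## 4. CONCLUSIONS

The breakpoint search of [9] extends to noncommuting data once the breakpoints are allowed to be complex. In expectation it keeps its $O(\log n)$ iterations and its independence of the data, and the curvature of $\varphi$ adds only a term $\log\log(1/\varepsilon)$. If an eigenvalue computation is charged $O(n^3)$ operations, the expected time is $O(n^3(\log n+\log\log(1/\varepsilon)))$. The output is exactly feasible, which is convenient in projected subgradient methods with a semidefinite matrix variable and one linear constraint.

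These are complexity results in exact arithmetic. The constants of section 3 are far too large for practical use, and we have not studied rounding errors. We do not claim a matching lower bound. We also leave open whether theorem 2 can be made deterministic, and whether a bound polynomial in $n$ and doubly logarithmic in $1/\varepsilon$ holds for two hyperplanes.
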